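# Policy Evaluation in Distributional LQR under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract—** Distributional LQR studies the law of the discounted quadratic cost of a linear system with independent and identically distributed (i.i.d.) disturbances. We ask how much the distribution function of this cost can change if the disturbances are only $k$-wise independent. For every contractive closed loop with a positive definite cost, and every disturbance law with a bounded density and a finite second moment, the worst-case change has exact order $\gamma^k$, where $\gamma$ is the discount factor. The $k$-term approximation of Wang et al. therefore remains valid in this larger class, and no approximation has a better rate there. For standard Gaussian disturbances, $\gamma\ge1/2$ and moderate initial states, the order is $\gamma^k/\sqrt{\min\{k,1/(1-\gamma)\}}$. The constants then depend only on the contraction factor and the condition number of the cost. Finally, for Gaussian disturbances we prove a bound $O(\sqrt{\log k/k})$ that is uniform over all systems. It is optimal up to the logarithm for every discount factor.

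**Index Terms—** Distributional LQR, policy evaluation, lower bounds, limited independence, distribution sensitivity

## I. Introduction

Distributional reinforcement learning evaluates a policy through the law of its return [1]. Wang et al. [2], [3] developed this approach for the discounted linear quadratic regulator (LQR). They express the return as a quadratic series in the disturbances. They also bound the error in the cumulative distribution function (CDF) by $c_0\gamma^N$ when only $N$ disturbances are kept [3, Thm. 4].

These results allow very general marginal laws, but they assume that the disturbances are mutually independent. Lower-order quantities need much less. The expected return is unchanged if the disturbances are only pairwise independent, and its variance is unchanged if they are 4-wise independent. Moreover, statistics of a fixed order cannot certify mutual independence, either for a plant or for a simulator. This leads to the following question.

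> *If any $k$ of the disturbances are independent, how accurately is the return distribution determined?*

The answer measures how far the independence assumption in [3] can be weakened. It also gives a lower bound for every evaluation method that relies only on the model and on the joint laws of $k$ disturbances at a time.

### A. Related Work

Besides the approximation bound, [3] treats model perturbations, model-free estimation and partial observations. Teng, Wang and Gao [4] compute the exact variance of the return for symmetric disturbances. Both works assume i.i.d. disturbances.

Limited independence has been studied in probability and in pseudorandomness. Bradley and Pruss [5] show that stationarity and $k$-wise independence do not imply the central limit theorem. For threshold functions of linear forms in random signs, the worst-case error is $k^{-1/2}$ up to logarithms [6], [7]. Diakonikolas, Kane and Nelson [8] show that $k=\mathrm{poly}(1/\varepsilon)$ gives error $\varepsilon$ for quadratic forms, and Kane [9] treats Gaussian polynomials of higher degree. These bounds do not describe the effect of discounting.

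### B. Contributions

Let $\mathcal E_k$ be the largest change in the CDF of the return that $k$-wise independent disturbances can cause. Let $n$ be the state dimension and $H=1/(1-\gamma)$.

1. Under the assumptions of [3, Thm. 4], we show that $\mathcal E_k$ has exact order $\gamma^k$ (Theorem 1). The lower bound holds for *every* admissible system and disturbance law. Stationary disturbances attain it up to a factor $k^2$.
2. For standard Gaussian disturbances, $\gamma\ge1/2$ and an initial state with $\|x\|^2\le nH$, we obtain the order $\gamma^k/\sqrt{\min\{k,H\}}$ (Theorem 2). The constants depend only on the contraction factor and the condition number of the cost.
3. For Gaussian disturbances and an arbitrary system, we show that $\mathcal E_k\le C\sqrt{\log k/k}$ with an absolute constant. For every $\gamma$, an example of dimension $2k+3$ has $\mathcal E_k\ge c/\sqrt k$ (Theorem 3). The upper bound extends to partially observable systems (Corollary 1).

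The nearest earlier results are [3, Thm. 4] and [8]. The best system-independent bound known to us comes from [8], and it needs $k$ of order at least $\varepsilon^{-8}$. We reduce this to $\varepsilon^{-2}\log(1/\varepsilon)$ for convex quadratic functions of Gaussian variables. Separating large from small eigenvalues, and combining Fourier smoothing with Taylor expansion, are ideas from [8]. Our lower bounds develop Bernstein's classical parity example.

### C. Organisation and Notations

Section II states the problem, Section III gives the main results, Section IV treats partial observations, and Section V concludes. The proofs are in the Appendix.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the supremum norm, and $\|Y\|_p$ for the $L^p$ norm of a random variable. The imaginary unit is $\mathrm i$. The positive constants $c$ and $C$ may change from line to line.

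## II. Problem Statement

### A. Distributional LQR

Let $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_0=x\in\mathbb R^n$ and $u_t=Kx_t$. Each disturbance $w_t$ has law $\mathcal D$. Put $A_K=A+BK$ and $Q_K=Q+K^{\rm T}RK$. For $\gamma\in(0,1)$, the random return is

$$G=\sum_{t\ge0}\gamma^t x_t^{\rm T}Q_Kx_t. \tag{1}$$

Apart from independence, the hypotheses of [3, Thm. 4] are the following.

**Assumption 1.** We have $Q_K>0$ and $\|A_K\|\le\rho$ for some $\rho\in(0,1)$. The law $\mathcal D$ has a density bounded by $\bar f$, and $\mathbb E\|w_0\|^2\le\sigma^2$.

Let $P$ solve $P=Q_K+\gamma A_K^{\rm T}PA_K$. Telescoping $\gamma^tx_t^{\rm T}Px_t$ gives the series of [3, Thm. 1] for every sequence $w$ with $\sum_t\gamma^t\|w_t\|^2<\infty$:

$$G=x^{\rm T}Px+b^{\rm T}w+w^{\rm T}Mw. \tag{2}$$

Here $b_j=2\gamma^{j+1}PA_K^{j+1}x$, and $M$ is symmetric with blocks $M_{ji}=\gamma^{j+1}PA_K^{j-i}$ for $i\le j$. The approximation $G_N$ of [3] is obtained by setting $w_t=0$ for $t\ge N$. We write $G_\infty=G$.

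### B. Limited Independence

Let $\mathcal P_k$ be the set of laws of $(w_t)_{t\ge0}$ under which any $k$ disturbances are independent, each with law $\mathcal D$. Let $\mathbb P_\infty$ be the i.i.d. law. Expectations refer to $\mathbb P_\infty$ unless stated otherwise.

Write $F_{\mathbb P}$ for the CDF of $G$ under $\mathbb P$. Write $F$ and $F_N$ for the CDFs of $G$ and $G_N$ under $\mathbb P_\infty$. We study

$$\mathcal E_k=\sup_{\mathbb P\in\mathcal P_k}\|F_{\mathbb P}-F\|_\infty .$$

Suppose that $r$ is an integer with $2r\le k$ and that $\mathcal D$ has moments of order $2r$. Then all laws in $\mathcal P_k$ give the same $r$th moment of $G$. Indeed, each monomial in the $r$th power of a partial sum of (1) involves at most $2r$ disturbances, and monotone convergence applies.

**Example 1.** Take a scalar system with $0<A_K<1$ and $x>0$. Draw i.i.d. standard normal disturbances, and replace the sign of $w_2$ by that of $w_0w_1$. The resulting law is in $\mathcal P_2$, so the value function is unchanged. However, $w_0w_1w_2$ now has mean $(2/\pi)^{3/2}$. By (2), the variance of $G$ increases by

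$$4(2/\pi)^{3/2}(b_0M_{21}+b_1M_{20}+b_2M_{10})>0 .$$

## III. Main Results on Limited Independence

### A. Exact Rate for General Disturbances

We begin with a fixed system and a fixed disturbance law. Appendix B proves the following theorem.

**Theorem 1.** *Under Assumption 1 there are constants $c,C>0$, independent of $k$, such that the following hold for all $k\ge1$.*

*(a) Every $\mathbb P\in\mathcal P_k$ satisfies $\|F_{\mathbb P}-F_k\|_\infty\le C\gamma^k$.*

*(b) Some $\mathbb P\in\mathcal P_k$ with $\frac12\le d\mathbb P/d\mathbb P_\infty\le\frac32$ satisfies $\|F_{\mathbb P}-F\|_\infty\ge c\gamma^k$.*

*(c) Some stationary $\mathbb P\in\mathcal P_k$ satisfies $\|F_{\mathbb P}-F\|_\infty\ge c\gamma^k/k^2$.*

*In particular, $c\gamma^k\le\mathcal E_k\le2C\gamma^k$.*

Part (a) extends [3, Thm. 4] to $\mathcal P_k$. By part (b), any proposed CDF is at distance at least $c\gamma^k/2$ from the true one for some law in $\mathcal P_k$. Truncation is therefore minimax optimal over $\mathcal P_k$, up to a constant. This does not exclude faster approximations that exploit mutual independence.

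**Remark 1.** The proof of [3, Thm. 4] writes the law of $G$ as a convolution of the laws of $G_N$ and $G-G_N$. These variables are generally dependent when $A_K\ne0$. Our proof does not use that step, and it includes the i.i.d. case.

### B. Sharp Dependence on the Horizon

The constants in Theorem 1 depend on $\gamma$ and $n$. For Gaussian disturbances, the next theorem determines this dependence. It is proved in Appendix C.

**Theorem 2.** *Let $\mathcal D=\mathcal N(0,I_n)$, $\gamma\in[1/2,1)$, $\|A_K\|\le\rho<1$ and $\|x\|^2\le nH$. Suppose that $Q_K>0$ has condition number at most $\kappa$. Then, for all $k\ge1$,*

$$\frac{c\,\gamma^k}{\sqrt{\min\{k,H\}}}\le\mathcal E_k\le\frac{C\,\gamma^k}{\sqrt{\min\{k,H\}}},$$

*where $c$ and $C$ depend only on $\rho$ and $\kappa$.*

In this setting, the least $k$ that guarantees accuracy $\varepsilon\in(0,1)$ has order

$$\begin{cases}\varepsilon^{-2}, & \varepsilon\ge H^{-1/2},\\[2pt] H\log\big(e/(\varepsilon\sqrt H)\big), & \varepsilon<H^{-1/2}.\end{cases}$$

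At a fixed accuracy, the required independence stays bounded as the horizon and the dimension grow.

**Remark 2.** Suppose the model-free method [3, Alg. 1] is run with independent trajectories, each driven by a law $\mathbb P\in\mathcal P_k$. Its output converges to $F_{\mathbb P}$ as the number and length of the trajectories grow. Hence $\mathcal E_k$ is also the worst-case limiting bias caused by a $k$-wise independent simulator.

### C. A Bound for All Systems

We now drop the assumptions on stability, conditioning and the initial state. The proof is in Appendix D.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$.*

*(a) Let $\mathcal D$ be any Gaussian law, possibly degenerate. For all $A_K$, $Q_K\ge0$, $x$ and $\gamma\in(0,1)$,*

$$\mathcal E_k\le C\sqrt{\log k/k}.$$

*(b) For all $\gamma,\rho\in(0,1)$, there is a system of dimension $2k+3$ with $\|A_K\|=\rho$, $Q_K>0$ and $\mathcal D=\mathcal N(0,I)$ such that $\mathcal E_k\ge c/\sqrt k$ for some initial state.*

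Thus no geometric rate holds uniformly over systems and initial states, however strong the discounting and the contraction are.

## IV. Extension to Partially Observable Systems

Suppose that the controller uses a linear observer with fixed gain $L$, as in [3, Sec. IV]. Let $s_t$ be the observation noise, and let the initial state and estimate be deterministic.

**Corollary 1.** *Let the pairs $(w_t,s_t)$ have a common Gaussian law and be $k$-wise independent, with $k\ge2$. For all gains $K$ and $L$, the CDF of the return differs from its i.i.d. counterpart by at most $C\sqrt{\log k/k}$, with an absolute constant $C$.*

Indeed, the state and the estimation error form a linear system driven by the Gaussian vectors $(w_t,w_t-Ls_t)$. Its stage cost is positive semidefinite, so Theorem 3(a) applies.

## V. Conclusions

The approximation theorem of distributional LQR survives when mutual independence is replaced by $k$-wise independence. In that generality its rate cannot be improved for any admissible system or disturbance law. For Gaussian disturbances, we also found the sharp horizon dependence under the conditions of Theorem 2, and a nearly sharp bound over all systems.

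Two gaps remain: the factor $k^2$ for stationary disturbances, and the factor $\sqrt{\log k}$ in Theorem 3.

## Appendix

### A. Preliminaries

*The quadratic form.* Suppose that Assumption 1 holds. Put $\Gamma=\operatorname{diag}(\gamma^{j+1}I_n)_{j\ge0}$, $m_-=\lambda_{\min}(Q_K)/4$ and $m_+=\|Q_K\|/(1-\rho)^2$.

For $x=0$, the sequences $\hat x_t=\gamma^{t/2}x_t$ and $\hat w_t=\gamma^{(t+1)/2}w_t$ satisfy $\hat w_t=\hat x_{t+1}-\sqrt\gamma A_K\hat x_t$. Hence $(1-\rho)\|\hat x\|\le\|\hat w\|\le2\|\hat x\|$ in $\ell^2$, which gives

$$m_-\Gamma\le M\le m_+\Gamma. \tag{3}$$

Let $G'$ be the return started from $x_N$ and driven by $w_N,w_{N+1},\dots$. Then

$$G=G_N+\gamma^N(G'-x_N^{\rm T}Px_N). \tag{4}$$

We have $\|P\|\le m_+$ and $0\le G'\le2x_N^{\rm T}Px_N+2m_+\sum_i\gamma^i\|w_{N+i}\|^2$. Therefore

$$|G-G_N|\le2m_+\gamma^N\Big(\|x_N\|^2+\sum_{i\ge0}\gamma^i\|w_{N+i}\|^2\Big). \tag{5}$$

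By Minkowski's inequality, the right side has mean at most $C\gamma^N$ under every law in $\mathcal P_1$.

*Comparing CDFs.* For CDFs $\Phi_1,\Phi_2$ and a function $\chi$ of total variation $\operatorname{TV}(\chi)$, integration by parts gives

$$\Big|\int\chi\,d(\Phi_1-\Phi_2)\Big|\le\operatorname{TV}(\chi)\,\|\Phi_1-\Phi_2\|_\infty. \tag{6}$$

Suppose that the characteristic functions are $\phi_1,\phi_2$ and that $\Phi_2$ has a density bounded by $D$. Esseen's inequality [10, Vol. II, XVI.3] states that, for every $\Omega>0$,

$$\|\Phi_1-\Phi_2\|_\infty\le\frac1\pi\int_{-\Omega}^{\Omega}\frac{|\phi_1(\omega)-\phi_2(\omega)|}{|\omega|}\,d\omega+\frac{24D}{\pi\Omega}. \tag{7}$$

*Gaussian quadratic forms.* Let $q=\sum_i(\lambda_i(Z_i^2-1)+a_iZ_i)$, where the $Z_i$ are independent standard normal variables. Its variance is $v=\sum_i(2\lambda_i^2+a_i^2)$. Direct integration gives

$$|\mathbb Ee^{\mathrm i\omega q}|=\prod_i(1+4\omega^2\lambda_i^2)^{-1/4}\exp\Big(-\frac{\omega^2a_i^2}{2(1+4\omega^2\lambda_i^2)}\Big), \tag{8}$$

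$$\mathbb Ee^{\theta q}\le e^{\theta^2v}\quad\text{if }|\theta|\max_i|\lambda_i|\le\tfrac14. \tag{9}$$

By (9), $\|q\|_p\le C(\sqrt{pv}+p\max_i|\lambda_i|)$ for $p\ge1$. If at least $d\ge3$ of the $\lambda_i$ are at least $\lambda>0$, then (8) and Fourier inversion show that the density of $q$ is at most

$$C/(\lambda\sqrt d). \tag{10}$$

*Constructing dependent laws.* Call a complex function $\psi$ of $w$ *$k$-orthogonal* if $\mathbb E[\psi\varphi]=0$ for every bounded $\varphi$ that depends on at most $k$ disturbances.

**Lemma 1.** *Let $Y$ be a real function of $w$, let $\mathcal I$ be an interval with $\mathbb P_\infty(Y\in\mathcal I)\ge0.99$, and let $\omega>0$. Suppose that $\psi$ is $k$-orthogonal, $|\psi|\le2$ and $\mathbb E|\psi-e^{\mathrm i\omega Y}|\le1/4$. Then some $\mathbb P\in\mathcal P_k$ with $\frac12\le d\mathbb P/d\mathbb P_\infty\le\frac32$ satisfies*

$$\sup_z|\mathbb P(Y\le z)-\mathbb P_\infty(Y\le z)|\ge\frac1{12(2+\omega|\mathcal I|)}.$$

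*Proof.* Let $\chi(y)=e^{-\mathrm i\omega y}\mathbf 1\{y\in\mathcal I\}$. Then $|\mathbb E[\psi\chi(Y)]|\ge0.74$. So one of $\psi_0=\operatorname{Re}\psi$ and $\psi_0=\operatorname{Im}\psi$ has $|\mathbb E[\psi_0\chi(Y)]|\ge0.37$.

Define $d\mathbb P=(1+\psi_0/4)\,d\mathbb P_\infty$. By $k$-orthogonality, this is a probability law in $\mathcal P_k$. It changes the mean of $\chi(Y)$ by at least $1/12$. Now apply (6) with $\operatorname{TV}(\chi)\le2+\omega|\mathcal I|$. ∎

**Lemma 2.** *Let $\mathcal T_1,\dots,\mathcal T_{k+r}$ be disjoint finite sets of times. Let $E_S$ denote integration over the disturbances with times in $\bigcup_{j\in S}\mathcal T_j$. Suppose that numbers $\beta_j\ge0$ satisfy $|E_Se^{\mathrm i\omega Y}|\le\prod_{j\in S}\beta_j$ almost surely for every $S$, and that $r\ge2+6\sum_j\beta_j$. Then there is a $k$-orthogonal $\psi$ with $|\psi-e^{\mathrm i\omega Y}|\le1/4$.*

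*Proof.* For $\epsilon\in\{0,1\}^{k+r}$, inclusion–exclusion [10, Vol. I, IV.5] gives

$$\mathbf 1\Big\{\sum_j\epsilon_j\ge r\Big\}=\sum_{|S|\ge r}(-1)^{|S|-r}\binom{|S|-1}{r-1}\prod_{j\in S}\epsilon_j .$$

Substitute the commuting orthogonal projections $E_{\{j\}}$ for the $\epsilon_j$. The result is an orthogonal projection $\Pi$ on $L^2(\mathbb P_\infty)$.

A function of at most $k$ disturbances is fixed by at least $r$ of the $E_{\{j\}}$, and hence by $\Pi$. Thus $\psi=(I-\Pi)e^{\mathrm i\omega Y}$ is $k$-orthogonal. With $\beta=\sum_j\beta_j$,

$$|\Pi e^{\mathrm i\omega Y}|\le\sum_{l\ge r}\frac{(2\beta)^l}{l!}\le2^{-r}e^{4\beta}\le\frac14,$$

because $e^4<2^6$. ∎

### B. Proof of Theorem 1

Here constants may depend on all problem data, but not on $k$, $N$ or $\Lambda$.

**Part (a).** Fix $N\ge0$, $\mathbb P\in\mathcal P_{N+1}$ and $z\in\mathbb R$. Put $V_i=\gamma^{i/2}(\|x_N\|^2+\|w_{N+i}\|^2)$. By (5), $|G-G_N|\le2m_+\gamma^N\sum_i\gamma^{i/2}V_i$. Hence $|G-G_N|\le C_1\gamma^NV_i$ for at least one $i$, where $C_1=2m_+/(1-\sqrt\gamma)$.

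Choose $r_0$ with $\mathbb P_\infty(\|w_0\|>r_0)\le\gamma/2$. For $j<l<N$, let $\mathcal A_{jl}$ be the event that $j$ and $l$ are the first two times at which $\|w_t\|\le r_0$. The probability that none of these events occurs is at most $(N+1)(\gamma/2)^{N-1}\le C\gamma^N$.

If exactly one of $G$ and $G_N$ is at most $z$, then $|G_N-z|\le|G-G_N|$. Consequently,

$$|F_{\mathbb P}(z)-F_N(z)|\le C\gamma^N+\sum_{i\ge0}\sum_{j<l<N}\mathbb P\big(\mathcal A_{jl},\ |G_N-z|\le C_1\gamma^NV_i\big). \tag{11}$$

Each event in (11) involves at most $N+1$ disturbances, so its probability can be computed under $\mathbb P_\infty$.

On $\mathcal A_{jl}$, the Cauchy–Schwarz inequality gives $V_i\le C\gamma^{i/2}U$, where

$$U=1+\|w_{N+i}\|^2+\sum_{t<N,\ t\ne j,l}\rho^{N-1-t}\|w_t\|^2 .$$

The variable $U$ does not involve $w_j$ or $w_l$.

Regard $G_N$ as a function of the first coordinates of $w_j$ and $w_l$. By (3), its quadratic part is at least $m_-\gamma^{l+1}I_2$. The planar set where $|G_N-z|\le\delta$ therefore has area at most $2\pi\delta/(m_-\gamma^{l+1})$. Given all other disturbances, the event $\{\|w_j\|,\|w_l\|\le r_0,\ |G_N-z|\le\delta\}$ thus has probability at most

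$$\bar f^2(2r_0)^{2n-2}\frac{2\pi\delta}{m_-\gamma^{l+1}}=C\delta\gamma^{-l}.$$

The event $\mathcal A_{jl}$ also requires $\|w_t\|>r_0$ at $l-1$ other times. Each term of $U$ is independent of all but at most one of these conditions. So the integral of $U$ over the set where they hold is at most $C(\gamma/2)^{l-2}$.

Each summand in (11) is therefore at most $C\gamma^{N+i/2}2^{-l}$. Summing gives

$$\|F_{\mathbb P}-F_N\|_\infty\le C\gamma^N\qquad\text{for all }\mathbb P\in\mathcal P_{N+1}.$$

For $\mathbb P\in\mathcal P_k$, apply this with $N=k-1$ to $\mathbb P$ and to $\mathbb P_\infty$, and with $N=k$ to $\mathbb P_\infty$. The triangle inequality proves (a).

**Part (b).** The density of $\mathcal D$ need not be smooth. We therefore use cubes that are small enough for the phase $\omega G$ to be nearly affine, but large enough to contain many oscillations.

**Lemma 3.** *Let $k\ge0$, $k<N\le\infty$, $\Lambda\ge1$ and $\Omega=\Lambda\gamma^{-k}$, and put $a=1/(9(n+2))$. For $\omega\in[\Omega,2\Omega]$ there are functions $\psi_\omega$ of $(w_t)_{t<N}$ with $|\psi_\omega|\le2$. Each integrates to zero with respect to any one of $w_0,\dots,w_k$, and*

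$$\frac1\Omega\int_\Omega^{2\Omega}\mathbb E|\psi_\omega-e^{\mathrm i\omega G_N}|\,d\omega\le C\Lambda^{-a}.$$

*Proof.* For $0\le j\le k$, put

$$\Omega_j=\Omega\gamma^j,\qquad\ell_j=\Omega_j^{-2/3},\qquad\eta_j=\Omega_j^{-1/9}.$$

Partition $\mathbb R^n$ into cubes of side $\ell_j$. Let $\bar w_j$ be the centre of the cube containing $w_j$, and let $p_j$ be the $\mathcal D$-measure of that cube. For $j>k$ put $\bar w_j=w_j$.

Let $\delta=w-\bar w$, and let $g_j$ be the gradient of $G_N$ with respect to $w_j$, evaluated at $\bar w$. Then

$$G_N(w)=G_N(\bar w)+\sum_{j\le k}g_j^{\rm T}\delta_j+\delta^{\rm T}M\delta .$$

By (3), $0\le\omega\,\delta^{\rm T}M\delta\le C\sum_j\Omega_j^{-1/3}$.

Define $\beta_j=\mathbb E[e^{\mathrm i\omega g_j^{\rm T}\delta_j}\mid\bar w]$ and $S=\sum_{j\le k}|\beta_j|$, and set

$$\psi_\omega=\mathbf 1\{S\le\tfrac12\}\,e^{\mathrm i\omega G_N(\bar w)}\prod_{j=0}^k\big(e^{\mathrm i\omega g_j^{\rm T}\delta_j}-\beta_j\big).$$

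Then $|\psi_\omega|\le e^{1/2}<2$. When $w_j$ varies within one cube, only the $j$th factor of the product changes, and that factor has mean zero on the cube. This proves the cancellation property. Treating the cases $S\le1/2$ and $S>1/2$ separately gives

$$|\psi_\omega-e^{\mathrm i\omega G_N}|\le2S+C\sum_j\Omega_j^{-1/3}. \tag{12}$$

It remains to estimate $S$. Given $\bar w$ with $g_j\ne0$, the variable $g_j^{\rm T}\delta_j$ has a density bounded by $\bar f(\sqrt n\ell_j)^{n-1}/(p_j\|g_j\|)$. If $p_j\ge\eta_j\ell_j^n$ and $\|g_j\|\ge\eta_j\gamma^j$, Plancherel's theorem yields

$$\frac1\Omega\int_\Omega^{2\Omega}|\beta_j|^2d\omega\le\frac{C}{\Omega_j\ell_j\eta_j^2}=C\eta_j .$$

Both conditions hold with high probability. For the first, consider the cubes that meet $[-r,r]^n$, with $r=\eta_j^{-1/(n+2)}$. This gives

$$\mathbb P_\infty(p_j<\eta_j\ell_j^n)\le\sigma^2/r^2+\eta_j(2r+2)^n\le C\eta_j^{2/(n+2)}.$$

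For the second, note that $g_j-2\gamma^{j+1}P\bar w_j$ does not depend on $w_j$. Given the other disturbances, the condition $\|g_j\|<\eta_j\gamma^j$ confines $w_j$ to a ball of radius $C\eta_j+\sqrt n\ell_j\le C\eta_j$. Its probability is thus at most $C\eta_j^n$.

It follows that the average of $\mathbb E|\beta_j|$ over $\omega$ is at most $C\eta_j^{1/(n+2)}=C\Omega_j^{-a}$. Since $\sum_j\Omega_j^{-a}\le\Lambda^{-a}/(1-\gamma^a)$, the lemma follows from (12). ∎

Take $N=\infty$, and fix $\Lambda$ with $C\Lambda^{-a}\le1/4$. Each $\psi_\omega$ is $k$-orthogonal, because any $k$ disturbances omit one of $w_0,\dots,w_k$. So Lemma 1 applies for some $\omega\le2\Lambda\gamma^{-k}$, with $Y=G$ and $\mathcal I=[0,100\,\mathbb EG]$. This proves (b).

**Part (c).** Let $\Lambda>1$ and $\Omega=\Lambda\gamma^{-k}$. Let $N$ be the least integer with $\gamma^{N-k}\le\Lambda^{-2}$. Then $\Omega\gamma^N\le1/\Lambda$ and $k<N\le k+1+C\log\Lambda$.

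Apply Lemma 3 with parameters $(k,N,\Lambda)$, and again with $(0,2N,\Omega)$. By Markov's inequality, there is one $\omega\in[\Omega,2\Omega]$ at which the resulting functions $\psi$ and $\psi'$ satisfy

$$\mathbb E|\psi-e^{\mathrm i\omega G_N}|\le C\Lambda^{-a},\qquad\mathbb E|\psi'-e^{\mathrm i\omega G_{2N}}|\le C\Omega^{-a}.$$

Choose $\psi_0\in\{\operatorname{Re}\psi,\operatorname{Im}\psi\}$ with $|\mathbb E[\psi_0e^{-\mathrm i\omega G_N}]|\ge\frac12-C\Lambda^{-a}$.

Let $\mathbb P^{(0)}$ consist of independent consecutive blocks of $N$ disturbances, each with density $1+\psi_0/4$. Let $\mathbb P^{(j)}$ be the law obtained by deleting its first $j$ disturbances. The mixture $\mathbb P=N^{-1}\sum_{j<N}\mathbb P^{(j)}$ is stationary and belongs to $\mathcal P_k$.

Let $\phi_j$ and $\phi_\infty$ be the means of $e^{-\mathrm i\omega G}$ under $\mathbb P^{(j)}$ and $\mathbb P_\infty$. By (5),

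$$|\phi_0-\phi_\infty|\ge\tfrac18-C\Lambda^{-a}-C\Omega\gamma^N\ge\tfrac18-C\Lambda^{-a}.$$

Now let $1\le j<N$. The first, incomplete block of $\mathbb P^{(j)}$ is i.i.d., because $\psi$ integrates to zero in its first argument. So $w_0$ is independent of all later disturbances. Also, $(w_1,\dots,w_{2N-1})$ meets at most three blocks, so its density with respect to the product law is at most $4$. Integrating over $w_0$ first, and using $\psi'$ and (5), gives

$$|\phi_j|\le4\,\mathbb E|e^{\mathrm i\omega G_{2N}}-\psi'|+C\Omega\gamma^{2N}\le C(\Lambda^{-a}\gamma^{ak}+\Lambda^{-1}\gamma^N).$$

The same bound holds for $|\phi_\infty|$. Even after multiplication by $N$, it tends to zero as $\Lambda\to\infty$, uniformly in $k$.

For a large fixed $\Lambda$, the means of $e^{-\mathrm i\omega G}$ under $\mathbb P$ and $\mathbb P_\infty$ therefore differ by at least $1/(10N)$. The mean of $G$ is at most $C$ under both laws. So, for a large constant $C_2$, the means of $e^{-\mathrm i\omega G}\mathbf 1\{0\le G\le C_2N\}$ still differ by at least $1/(20N)$. By (6),

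$$\|F_{\mathbb P}-F\|_\infty\ge\frac1{20N(2+C_2N\omega)}\ge\frac{c\gamma^k}{k^2}.\qquad∎$$

### C. Proof of Theorem 2

Scaling $Q_K$ does not change $\mathcal E_k$, so assume $\lambda_{\min}(Q_K)=1$. Constants now depend only on $\rho$ and $\kappa$. Since $\gamma\ge1/2$, we have $H\ge2$ and $\gamma^H\ge1/4$.

By (2) and (3), the i.i.d. return from a state $y$ is a Gaussian quadratic polynomial with eigenvalues in $[0,m_+]$. Its variance is at most $C(nH+\|y\|^2)$.

**Lower bound.** Put

$$d=\lceil H/k\rceil,\qquad r=\lceil H/d\rceil+2,\qquad J=k+r,\qquad\omega=\frac{24^2\gamma^{-Jd}}{2m_-\sqrt{nd}}.$$

Let $\mathcal T_j=\{(j-1)d,\dots,jd-1\}$ for $1\le j\le J$.

Fix all disturbances outside a union of these blocks. The quadratic part of $G$ is then a principal submatrix of $M$. By (3), its ordered eigenvalues dominate those of the corresponding submatrix of $m_-\Gamma$. Hence (8) gives the product bound in Lemma 2, with $Y=G$ and

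$$\beta_j=(1+4\omega^2m_-^2\gamma^{2jd})^{-nd/4}\le(4nd\,\omega^2m_-^2\gamma^{2jd})^{-1/4}=\frac{\gamma^{(J-j)d/2}}{24}.$$

Since $d\le2H$, we have $1-\gamma^{d/2}\ge1-e^{-d/(2H)}\ge d/(4H)$. So $6\sum_j\beta_j\le H/d\le r-2$, and Lemma 2 applies.

Next, $Jd\le(k+H)+(H+3d)\le k+8H$, so $\omega\le C\gamma^{-k}/\sqrt{nd}$. By Chebyshev's inequality, we may take $|\mathcal I|\le C\sqrt{nH}$ in Lemma 1. That lemma gives

$$\mathcal E_k\ge c\gamma^k\sqrt{d/H}\ge c\gamma^k/\sqrt{\min\{k,H\}}.$$

**Upper bound.** The claim is trivial for $k<8$, so let $k\ge8$. Put $h=\lceil H\rceil+6$ and $m=\min\{k,h\}\ge8$. Let $N=0$ if $k\le2h$, and $N=k-h$ otherwise. In both cases $\gamma^N\le C\gamma^k$.

Fix $\mathbb P\in\mathcal P_k$ and condition on $w_0,\dots,w_{N-1}$. Almost surely, the remaining disturbances are $m$-wise independent with law $\mathcal D$. By (4),

$$G=G_N+\gamma^N(\gamma H\operatorname{tr}P+Y),$$

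where $Y$ is $G'$ minus its conditional mean under $\mathbb P_\infty$. Let $\mu$ and $\nu$ be the conditional laws of $Y$ under $\mathbb P$ and $\mathbb P_\infty$. They have the same moments up to order $m/2$. Put $s^2=nH+\|x_N\|^2$.

*Step 1: the law $\nu$.* By (9), $\|Y\|_p\le C\sqrt p\,s$ under $\nu$ for $1\le p\le h$. By (3), at least $nh$ eigenvalues $\lambda_i$ of $M$ are at least $m_-\gamma^h\ge c$.

Tilt the Gaussian measure by $e^{\pm\theta Y}$, with $\theta=1/(4m_+s)$. The tilted measure is again Gaussian, and the eigenvalues become $\lambda_i/(1\mp2\theta\lambda_i)\ge2\lambda_i/3$. Thus (9) and (10) bound the density of $\nu$ at $y$ by $Ce^{-\theta|y|}/\sqrt{nH}$.

*Step 2: a nonuniform comparison.* Let $\tilde\mu=(1+y^2/s^2)\mu$ and $\tilde\nu=(1+y^2/s^2)\nu$. These measures have equal mass, which lies in $[1,C]$. The density of $\tilde\nu$ is at most $C/\sqrt{nH}$.

Let $p$ be the largest even integer with $p+2\le m/2$, so that $p\ge m/8$. The two measures have equal moments up to order $p$. By Taylor's formula, their Fourier transforms differ by at most

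$$\frac{2|\omega|^p}{p!}\int y^p\,d\tilde\nu\le\big(C|\omega|s/\sqrt p\big)^p.$$

Apply (7) to the normalised measures, with $\Omega=c\sqrt p/s$. The distribution functions of $\tilde\mu$ and $\tilde\nu$ then differ by at most

$$C\big(2^{-p}+s/\sqrt{pnH}\big)\le Cs/\sqrt{mnH}.$$

Now use (6) with the function $(1+y^2/s^2)^{-1}$, restricted to $y\le u$ if $u\le0$ and to $y>u$ if $u>0$. This gives

$$|\mu(-\infty,u]-\nu(-\infty,u]|\le\frac{Cs}{\sqrt{mnH}}\cdot\frac1{1+u^2/s^2}. \tag{13}$$

If $N=0$, then $s^2\le2nH$ and (13) proves the claim.

*Step 3: averaging.* Otherwise $N\ge h+1$. Given $x_N$, the vector $(w_0,\dots,w_{N-1})$ is standard Gaussian on an affine subspace of codimension $n$. By (3) and eigenvalue interlacing, the quadratic part of $G_N$ on that subspace has at least $nh$ eigenvalues that are at least $m_-\gamma^{h+1}\ge c$. By (10), the conditional density of $G_N$ given $x_N$ is at most $C/\sqrt{nH}$.

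Substitute $u=\gamma^{-N}(z-G_N)-\gamma H\operatorname{tr}P$ into (13). Integrating first conditionally on $x_N$ gives

$$|F_{\mathbb P}(z)-F(z)|\le\frac{C\gamma^N\,\mathbb E[s^2]}{nH\sqrt m}.$$

Finally, $\mathbb E\|x_N\|^2\le\|x\|^2+n/(1-\rho^2)\le CnH$ and $m\ge\min\{k,H\}$. ∎

### D. Proof of Theorem 3

All constants here are absolute. We write $Z$ for a standard Gaussian vector of any finite dimension, and $X$ for a random vector of the same dimension.

We use two classical inequalities. Hypercontractivity gives $\|q(Z)\|_p\le(p-1)\|q(Z)\|_2$ for $p\ge2$ and polynomials $q$ of degree at most two [11, Ch. 5]. Cramér's inequality implies $|\mathsf h_l(y)|\le2e^{y^2/4}$ for the orthonormal Hermite polynomials $\mathsf h_l$ of $\mathcal N(0,1)$ [12, 22.14.17].

**Lemma 4.** *There is $C_0\ge4$ with the following property. Let $q$ be a real polynomial of degree at most two with $\operatorname{Var}q(Z)\le v$, where $v\ge1$. Let $u\ge1$ be an integer. If $X$ and $Z$ have the same moments up to degree $C_0vu$, then*

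$$|\mathbb Ee^{\mathrm iq(X)}-\mathbb Ee^{\mathrm iq(Z)}|\le Cve^{-u}.$$

*Proof.* After a rotation and the removal of a constant, $q(y)=\sum_i(\lambda_i(y_i^2-1)+a_iy_i)$. Put $v_*=e^{-6}/8$.

Split this sum into pieces $q_j$, with Gaussian variances $v_j$. A term of variance greater than $v_*$ forms a *large* piece by itself. The other terms are grouped into *small* pieces of variance at most $2v_*$, all but one of which have variance at least $v_*$. There are at most $Cv$ pieces, and they involve disjoint coordinates.

For each piece we construct an event $\mathcal A_j$ and a polynomial $p_j$ in its coordinates, of degree at most $C(1+v_j)u$, such that:

1. $\|p_j(Z)\|_2\le1+e^{-u}$;
2. $|e^{\mathrm iq_j}-p_j|\le C(1+v_j)e^{-u}$ on $\mathcal A_j$;
3. $\mathcal A_j$ fails with probability at most $e^{-2u}$, for both $X$ and $Z$.

*Small pieces.* Let $p_j=\sum_{l<u}(\mathrm iq_j)^l/l!$ and $\mathcal A_j=\{|q_j|\le e^{-2}u\}$. Then $|e^{\mathrm iq_j}-p_j|\le(e|q_j|/u)^u$, which gives property 2. Hypercontractivity gives $\|q_j(Z)\|_{2u}\le e^{-3}u$. This yields property 1, and also property 3 by Markov's inequality and moment matching.

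*Large pieces.* Let $q_j=\lambda(y^2-1)+ay$, and expand $e^{\mathrm iq_j}=\sum_lc_l\mathsf h_l$. For standard normal variables $Z_1,Z_2$ with correlation $\tau\in(-1,1)$,

$$\sum_l\tau^l|c_l|^2=\mathbb Ee^{\mathrm iq_j(Z_1)-\mathrm iq_j(Z_2)}=D^{-1/2}e^{-a^2(1-\tau)/D},\qquad D=1+4\lambda^2(1-\tau^2).$$

The second equality follows by integrating over the independent variables $Z_1+Z_2$ and $Z_1-Z_2$. The right side is analytic in the disc $4\lambda^2(|\tau|^2-1)<1$, so the power series represents it throughout that disc.

Take $\tau=e^\theta$ with $\theta=v_*/(8v_j)$. Then $D\ge1-v_*$ and $a^2(\tau-1)\le v_*/4$, so the sum is at most $2$. Hence $|c_l|\le2e^{-\theta l/2}$.

Let $p_j=\sum_{l\le\lceil10u/\theta\rceil}c_l\mathsf h_l$ and $\mathcal A_j=\{y^2\le16u\}$. Bessel's inequality gives property 1. By Cramér's inequality the expansion converges locally uniformly, and on $\mathcal A_j$

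$$|e^{\mathrm iq_j}-p_j|\le(8/\theta)e^{4u-5u}.$$

This is property 2. Property 3 follows from $\mathbb EZ_1^{2u}\le(2u)^u$ and $8^{-u}\le e^{-2u}$.

*Combining the pieces.* We may assume $ve^{-u}\le1$. The polynomial $p=\prod_jp_j$ has degree at most $Cvu$. For large $C_0$, moment matching gives $\mathbb Ep(X)=\mathbb Ep(Z)$ and

$$\mathbb E|p(X)|^2=\prod_j\mathbb E|p_j(Z)|^2\le C.$$

On $\bigcap_j\mathcal A_j$, property 2 gives $|e^{\mathrm iq}-p|\le Cve^{-u}$. The complement of this event has probability at most $Cve^{-2u}$. By the Cauchy–Schwarz inequality, $\mathbb E|e^{\mathrm iq}-p|\le Cve^{-u}$ for both $X$ and $Z$. ∎

**Lemma 5.** *Let $g$ be a convex polynomial of degree at most two. If $X$ and $Z$ have the same moments up to degree $k\ge2$, then the CDFs of $g(X)$ and $g(Z)$ differ by at most $C\sqrt{\log k/k}$.*

*Proof.* Put $u=\lceil5\log k\rceil$ and $\Omega=\sqrt{k/(C_0u)}$. We may assume $\Omega\ge1$, since otherwise the claim is trivial.

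Append independent Gaussian coordinates if necessary, so that the dimension is at least four. Rotate so that the quadratic part of $g$ is diagonal, with entries $\lambda_1\ge\lambda_2\ge\dots\ge0$. Write

$$g=g_0(y_1,y_2,y_3)+s\,q(y_4,y_5,\dots),$$

where $s\ge0$ and $q$ has Gaussian mean $0$ and variance $1$. If $s=0$, take $q=y_4$.

Let $\mu$ and $\nu$ be the laws of $(y_1,y_2,y_3,q)$ under $X$ and $Z$. We must compare them on the convex set $\{g_0+sq\le z\}\subset\mathbb R^4$. Let $\mathcal S$ consist of all translates of this set and their complements. Write $E^\delta=E+[-\delta,\delta]^4$.

*Step 1: $\nu(E^\delta\setminus E)\le C\delta$ for all $E\in\mathcal S$.* A translation changes only $z$ and the linear part of $g_0$. We must bound the change in measure when such a convex set is dilated or eroded by the cube. This can be done one coordinate at a time.

The fourth coordinate changes $z$ by $s\delta$. If $s>0$, then (8) bounds the modulus of the characteristic function of $g_0+sq$ by

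$$(1+4\omega^2\lambda_3^2)^{-3/4}\exp\Big(-\frac{\omega^2s^2}{2(1+4\omega^2\lambda_3^2)}\Big).$$

The integral of this bound over $|\omega|\lambda_3\le1$ is at most $C/s$. Over the remaining range, if there is one, it is at most $C\lambda_3^{-1}e^{-s^2/(10\lambda_3^2)}\le C/s$. So the density of $g_0+sq$ is at most $C/s$, and this step changes the measure by at most $C\delta$.

Each of the other three steps preserves convexity, and changes every line section by length at most $2\delta$. Under $\nu$, the coordinate concerned is standard normal and independent of the rest. So each of these steps changes the measure by at most $\delta$.

*Step 2: smoothing.* Fix a random vector $\xi\in\mathbb R^4$ with finite second moment whose characteristic function vanishes outside the unit ball. Independent coordinates with density proportional to $(\sin(y/8)/y)^4$ will do. Let $\zeta$ be the law of $\xi/\Omega$.

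For $\|\omega\|\le\Omega$, the polynomial $\omega^{\rm T}(y_1,y_2,y_3,q)$ has Gaussian variance at most $\Omega^2$. By Lemma 4 and Fourier inversion, the densities of $\mu*\zeta$ and $\nu*\zeta$ differ by at most $C\Omega^6k^{-5}\le Ck^{-2}$.

Since $k\ge C_0\ge4$, both laws have second moments at most $C$. They therefore put mass at most $Ck^{-1/2}$ outside $[-k^{1/4},k^{1/4}]^4$. Hence, for every Borel set $E$,

$$|((\mu-\nu)*\zeta)(E)|\le Ck^{-1/2}. \tag{14}$$

*Step 3: removing the smoothing.* We follow the standard argument of [13, §11]. Let $\Delta=\sup_{E\in\mathcal S}(\mu-\nu)(E)$. Since $\mathcal S$ contains complements, $|(\mu-\nu)(E)|\le\Delta$ on $\mathcal S$. Choose $\delta=C/\Omega$ with $\zeta([-\delta,\delta]^4)\ge3/4$, and fix $E\in\mathcal S$.

If $y\in[-\delta,\delta]^4$, then $E\subset E^\delta-y\subset E^{2\delta}$, so Step 1 gives

$$(\mu-\nu)(E^\delta-y)\ge(\mu-\nu)(E)-C\delta .$$

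For arbitrary $y$, comparison with $E-y$ gives $(\mu-\nu)(E^\delta-y)\ge-\Delta-C\delta$. Integrating against $\zeta$ and using (14), we obtain

$$Ck^{-1/2}\ge\tfrac34(\mu-\nu)(E)-\tfrac14\Delta-C\delta .$$

Taking the supremum over $E$ gives $\Delta\le C/\Omega$. ∎

**Part (a).** Write $w_t=\mathbb Ew_0+WX_t$, where $W$ has full column rank and $X_t$ is standard Gaussian. Under any law in $\mathcal P_k$, the vector $(X_0,\dots,X_{T-1})$ has Gaussian moments up to degree $k$.

The sum of the terms $t\le T$ in (1) is a convex quadratic function of this vector, so Lemma 5 applies. As $T\to\infty$, the events that these sums are at most $z$ decrease to $\{G\le z\}$. The bound therefore passes to the limit.

**Part (b).** Let $J=2k+2$, and let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^{J+1}$. Take $K=0$ and

$$A_Ke_i=\rho e_{i+1}\ \ (i<J),\qquad A_Ke_J=0,\qquad P=\operatorname{diag}\big((\gamma\rho)^{-i}\big)_{i=0}^J .$$

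Define $Q_K=P-\gamma A_K^{\rm T}PA_K$. It is diagonal, with entries $(1-\rho)(\gamma\rho)^{-i}$ for $i<J$ and $(\gamma\rho)^{-J}$ for $i=J$. Hence $Q_K>0$.

For $x=\Lambda e_0$, formula (2) gives

$$\frac{G-x^{\rm T}Px}{2\Lambda}=Y+\frac{w^{\rm T}Mw}{2\Lambda},\qquad Y=\sum_{j<J}e_{j+1}^{\rm T}w_j. \tag{15}$$

Apply Lemma 2 to $Y$ with the $J$ singleton blocks $\{0\},\dots,\{J-1\}$, and with $r=k+2$, $\omega=3$ and $\beta_j=e^{-9/2}$. Its hypothesis holds because $6Je^{-9/2}\le k$. Lemma 1, with $|\mathcal I|=20\sqrt J$, then gives a law $\mathbb P\in\mathcal P_k$ that changes the CDF of $Y$ by at least $c/\sqrt k$.

Under both $\mathbb P$ and $\mathbb P_\infty$, the variable $Y$ has a continuous CDF, and (15) tends to $Y$ almost surely as $\Lambda\to\infty$. Hence $\mathcal E_k\ge c/(2\sqrt k)$ for all large $\Lambda$. ∎
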